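# The price of locality in distributed no-regret resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network whose nodes reserve resources for $T$ slots under adversarial, convex and Lipschitz costs and constraints. The functions of each node involve a bounded number of its own and its neighbors' variables, and neighbors exchange one message per slot. Some fixed allocation is assumed to satisfy all constraints, but Slater's condition is not required. We determine, up to logarithmic factors, the best cumulative constraint violation per node that can be guaranteed on networks of arbitrary size. For every static regret per node $R\ge C\sqrt T\log^{3/2}T$, it is

$$\frac TR+T^{1/3}.$$

The upper bound is achieved by a deterministic algorithm that evaluates low-dimensional integrals at each node and sends one real number per shared variable and slot. The lower bounds hold for randomized algorithms with messages of any size. The term $T/R$ already appears with fixed flow conservation constraints. The term $T^{1/3}$ appears with sparse linear constraints that change at most once per node, whatever the regret. Both terms are due to locality: a central controller has polylogarithmic violation per node at regret $\tilde O(\sqrt T)$.

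**Index Terms.** Online convex optimization, resource allocation, local algorithms, constraint violation, lower bounds.

## I. Introduction

### A. Motivation

In an edge network, devices, base stations and servers commit resources before demands and channel conditions are known. Their decisions are linked, because whatever one node offloads must be accommodated by the next. Kriouile, Tsilimantos and Giannakas [1] cast this problem as Online Convex Optimization (OCO) [2] with coupling constraints, and let each node contact its neighbors once per slot. They obtain $O(\sqrt T)$ regret and $O(T^{3/4})$ cumulative violation, or *fit*. These orders coincide with those of the centralized method that they use as a benchmark.

Two matching upper bounds do not show that decentralization is free. Moreover, the bounds of [1] deteriorate with the number of nodes, while the motivating networks are very large. In such a network, news of a change may need a substantial part of the horizon to reach the nodes that must react. We therefore ask:

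> *Which pairs of regret and fit per node can be guaranteed, however large the network, when information travels one hop per slot?*

We answer this question up to logarithmic factors. Fit can be traded for regret at a fixed product until the regret reaches $T^{2/3}$. Beyond that point, accepting more regret does not improve the order of the fit.

### B. Related Work

A first group of works concerns *centralized OCO with constraints*. Long-term constraints were introduced in [3], the clipped violation is studied in [4], and applications to network resource allocation include [5], [6]. For adversarial constraints, Sinha and Vaze [7] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ fit. They later obtain regret $\tilde O(\sqrt{VT}+T^\beta)$ and fit $\tilde O(VT^{1-\beta})$, where $V$ is the total dimension [8]. At regret $O(\sqrt T)$, the fit was recently reduced to $O(\sqrt T)$ in any fixed dimension [9] and to $O(T^{1/3})$ in dimension two [10]. The lower bound of [11] applies to one specific algorithm.

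A second group concerns *distributed algorithms*. Without Slater's condition, Yi et al. [12] obtain regret $O(T^{\max\{c,1-c\}})$ and violation $O(T^{1-c/2})$ for $c\in(0,1)$, allowing cancellations between slots. Slater's condition gives better rates [12], [13]. Pan et al. [14] report $O(\sqrt T)$ for both metrics, with agents that exchange estimates of the entire joint action. The constraints in [12], [14] may involve all agents, and the bounds depend on the size and connectivity of the network. The effect of limited information has been quantified for regret without long-term constraints [15], for competitive ratios with spatial costs [16], and for offline packing and covering programs [17]. We know of no earlier characterization of its effect on the fit.

Several of our tools are borrowed:

- Continuous exponential weights are standard [18], as is accelerated ascent on an entropy-smoothed dual [19] and regularization to make gradients small [20].
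- Spreading an accelerated method over a block of slots, and proving lower bounds through delay on a long graph, follow [15]. Interleaving independent learners follows [21].
- Weights that grow exponentially with the violation come from [7]. Here they act as temperatures, one per node and one per coupling.
- Hadamard matrices give lower bounds for chasing nested convex bodies [22]. We embed one in a bounded-degree network so that a large violation persists while information is in transit.

### C. Contributions and Structure

Throughout, each node deals with a bounded number of variables, all functions are convex and Lipschitz, and a fixed feasible allocation exists. Regret is static, and both metrics are averaged over the nodes.

**(C.1)** For every $1\le\tau\le T^{1/3}$, we give an algorithm with regret $\tilde O(\sqrt{\tau T})$ and fit $\tilde O(\sqrt{T/\tau}+\tau)$. These bounds do not depend on the size, diameter or spectral gap of the network.

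**(C.2)** We prove two lower bounds that match this guarantee. Regret $R\in[\sqrt T,T/50]$ forces fit $\Omega(T/R)$ on a path with flow conservation constraints. On a network of degree four with linear constraints, every local algorithm has fit $\tilde\Omega(T^{1/3})$.

**(C.3)** When long messages are allowed, we also determine the dependence on the diameter $D$, except for regret within logarithmic factors of $\sqrt{DT}$.

Section II describes the model. Section III presents the algorithm and its guarantees, and Section IV the lower bounds and the resulting characterization. Section V concludes. The proofs are in the appendices.

## II. Problem Setup

We write $[y]^+=\max\{0,y\}$ and use natural logarithms. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$ and constants that depend on the parameters $d$ and $G$ below.

### A. Topology and Control Variables

The network is a connected undirected graph with $N$ nodes. There are $V$ scalar control variables, and variable $i$ is set by its *owner* $o(i)$. We rescale the box constraints so that the joint action $\mathbf x$ lies in $[0,1]^V$.

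The *scope* $I_n$ of node $n$ contains the variables that it owns and some variables owned by its neighbors. If $i\in I_n$ and $o(i)\ne n$, we call $e=(i,n)$ a *coupling*, with ends $n$ and $o(i)$. We write $e\sim v$ when $v$ is an end of $e$.

The network has *locality* $d$ if every scope has at most $d$ variables and every node is an end of at most $d$ couplings. There are then at most $Nd/2$ couplings.

### B. Performance Objectives and Constraints

In slot $t$, node $n$ has a cost $f_n^t$ and constraints $g^t_{n,j}\le0$, all of which are functions of $\mathbf x_{I_n}$. Its violation is

$$h_n^t=\sum_j\,[g_{n,j}^t]^+ .$$

The model of [1] is a special case. For example, the scope of a base station consists of its own flows and powers and the flows offloaded to it. Its constraints express flow conservation and the Shannon rates of its links. Here we allow arbitrary convex constraints, and all of them may change in every slot.

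### C. Exchange of Information

In a *local algorithm*, each slot has two stages.

1. Every node fixes its variables and sends one message to each neighbor.
2. Every node observes its own cost and constraint functions and receives the messages of that slot.

Local computation is not restricted. The model has the following consequence.

**(L)** The functions revealed to a node in slot $t$ cannot affect the action of a node at distance $r$ before slot $t+r+1$.

Our lower bounds use only (L). They allow messages of any size, shared randomness and full knowledge of the graph.

## III. OCO Formulation and Decentralized Algorithm

### A. OCO Preliminaries

**Assumption 1.**

- (i) All $f_n^t$ and $g_{n,j}^t$ are convex, and $f_n^t$ and $h_n^t$ are $G$-Lipschitz with respect to $\|\cdot\|_\infty$.
- (ii) The set $\mathcal X$ of all $\mathbf x\in[0,1]^V$ with $h_n^t(\mathbf x_{I_n})=0$ for every $n$ and $t$ is nonempty.

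**Definition 1 (Regret and Fit).** For actions $\mathbf x^1,\dots,\mathbf x^T$,

$$\mathrm{Reg}=\sum_{t,n}f_n^t(\mathbf x^t_{I_n})-\min_{\mathbf x\in\mathcal X}\sum_{t,n}f_n^t(\mathbf x_{I_n}),\qquad \mathrm{Fit}=\sum_{t,n}h_n^t(\mathbf x^t_{I_n}).$$

**Definition 2 (Optimal Fit).** An algorithm *achieves* $(R,F)$ on a network if $\mathbb E\,\mathrm{Reg}\le RN$ and $\mathbb E\,\mathrm{Fit}\le FN$ for every fixed sequence of functions satisfying Assumption 1. For given $d$ and $G$, let $F^*(T,R)$ be the infimum of all $F$ such that every network of locality $d$ admits a local algorithm achieving $(R,F)$. Define $F^*(T,R,D)$ in the same way for networks of diameter at most $D$.

### B. Decomposition Across the Agents

Each node keeps a probability distribution over its entire scope. Prices on the couplings bring the means of these distributions into approximate agreement.

Divide all functions by $G$, so that $G=1$. Group the slots into blocks of length $B\le T/2$; the last block may be shorter. We run two independent instances of the algorithm, one playing the odd blocks and the other the even blocks. Each instance communicates while the other plays, and ignores the functions revealed in the other's blocks.

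We describe one instance and call its blocks *rounds* $k=1,\dots,K$, where $K\le T/B$. At the start of round $k$, node $n$ stores:

- the sum $\bar f_n^k$ of its costs in the earlier rounds;
- the set $U_n^k$ of all $\mathbf u\in[0,1]^{I_n}$ with $h_n^t(\mathbf u)\le1/T$ in every slot $t$ of the earlier rounds;
- a weight $a_n^k>0$, and a weight $b_e^k>0$ for each $e\sim n$.

Its *temperature* is

$$w_n^k=a_n^k+\sum_{e\sim n}b_e^k. \tag{1}$$

Given prices $\boldsymbol\lambda=(\lambda_e)$, define $\boldsymbol\theta_n(\boldsymbol\lambda)\in\mathbb R^{I_n}$ by the following identity in the vectors $\mathbf u_n\in\mathbb R^{I_n}$:

$$\sum_n\langle\boldsymbol\theta_n(\boldsymbol\lambda),\mathbf u_n\rangle=\sum_{e=(i,n)}\lambda_e\,(u_{n,i}-u_{o(i),i}). \tag{2}$$

Thus $\boldsymbol\theta_n(\boldsymbol\lambda)$ involves only the prices of the couplings $e\sim n$. Let $q_n^k(\boldsymbol\lambda)$ be the distribution on $U_n^k$ whose density is proportional to the integrand in

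$$\Phi_n^k(\boldsymbol\lambda)=-w_n^k\log\int_{U_n^k}\exp\!\Big(-\frac{\bar f_n^k(\mathbf u)+\langle\boldsymbol\theta_n(\boldsymbol\lambda),\mathbf u\rangle}{w_n^k}\Big)\,d\mathbf u. \tag{3}$$

Let $\mathbf m_n^k(\boldsymbol\lambda)$ be its mean, and put $\Phi^k=\sum_n\Phi_n^k$. For $e=(i,n)$, differentiation gives

$$\frac{\partial\Phi^k}{\partial\lambda_e}=\delta_e^k(\boldsymbol\lambda):=m^k_{n,i}(\boldsymbol\lambda)-m^k_{o(i),i}(\boldsymbol\lambda)\in[-1,1]. \tag{4}$$

The gradient is therefore the vector of disagreements between neighbors, and one exchange of messages computes it.

### C. Distributed Algorithm

Fix $\tau\in[1,T]$. Before round $k$, the nodes replace $\boldsymbol\lambda^{k-1}$ by prices $\boldsymbol\lambda^k$ such that, with $\delta_e^k=\delta_e^k(\boldsymbol\lambda^k)$,

$$\Phi^k(\boldsymbol\lambda^k)-\Phi^k(\boldsymbol\lambda^{k-1})\ge\frac{\tau^2}4\sum_eb_e^k(\delta_e^k)^2, \tag{P1}$$

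$$|\lambda_e^k-\lambda_e^{k-1}|\le\tau^2b_e^k\quad\text{for all }e. \tag{P2}$$

Condition (P1) says that any disagreement left after the update is paid for by an increase of $\Phi^k$. Plain gradient ascent would take about $\tau^2$ slots to guarantee such an inequality. The following accelerated iteration takes $O(\tau\log(\tau+1))$ slots. Set

$$\kappa=1+\frac{\tau^2}2,\qquad\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s=\big\lceil\sqrt\kappa\,\log(\tau^2+4)\big\rceil .$$

Starting from $\mathbf z^{-1}=\mathbf z^0=\mathbf 0$, compute for $j=0,\dots,s-1$

$$\mathbf v^j=\mathbf z^j+\beta(\mathbf z^j-\mathbf z^{j-1}),\qquad z_e^{j+1}=\Big(1-\frac1\kappa\Big)v_e^j+\frac{\tau^2}\kappa\,\delta_e^k(\boldsymbol\lambda^{k-1}+\mathbf b^k\odot\mathbf v^j), \tag{5}$$

where $\odot$ is the entrywise product. Return $\boldsymbol\lambda^k=\boldsymbol\lambda^{k-1}+\mathbf b^k\odot\mathbf z^s$.

Both ends of $e$ carry out the update of coordinate $e$. Each iteration uses one slot, and one further slot gives both ends $\delta_e^k$. Hence $B=s+1$ suffices. In round 1 all means are at the centers of their cubes, so $\boldsymbol\lambda^1=\mathbf 0$ and no communication is needed.

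**Algorithm 1: one instance, at node $n$**

1. Set $\omega=\sqrt{BT}$, $Q=3d\log(6T)$, $a_n^1=\omega$, and $b_e^1=\omega/d$, $\lambda_e^0=0$ for $e\sim n$.
2. For $k=1,\dots,K$:
   1. In the block preceding round $k$, obtain $\lambda_e^k$ and $\delta_e^k$ for $e\sim n$ by (5).
   2. Throughout round $k$, play $x_i=m_{n,i}^k(\boldsymbol\lambda^k)$ for every owned variable $i$.
   3. Form $\bar f_n^{k+1}$ and $U_n^{k+1}$. Let $p_n^k$ be the mass of $U_n^k\setminus U_n^{k+1}$ under $q_n^k(\boldsymbol\lambda^k)$.
   4. Update the weights:

$$a_n^{k+1}=a_n^k\Big(1+\frac{p_n^k}{6Q}\Big),\qquad b_e^{k+1}=b_e^k\Big(1+\frac{\tau^2(\delta_e^k)^2}{16Q}\Big). \tag{6}$$

The update (6) is what controls the fit. An infeasible algorithm can have regret as low as $-NT$, and in a potential argument this slack could pay for a large violation. Under (6), the temperatures grow exponentially with the violation, so the slack enters only through a logarithm.

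The temperatures may become very uneven across the network. Definition (1) ensures that the iteration (5) remains stable without any global coordination.

### D. Performance Guarantees

**Theorem 1.** *Suppose that Assumption 1 holds on a network of locality $d$, and that $T$ exceeds an absolute constant. Put $A=Gd^{3/2}$. All constants hidden below are absolute.*

*(a) For $1\le\tau\le T^{1/3}$, Algorithm 1 with $B=s+1$ is a deterministic local algorithm. It sends one real number per coupling, direction and slot, and satisfies*

$$\frac{\mathrm{Reg}}N=O\big(A\sqrt{\tau T}\log^{3/2}T\big),\qquad\frac{\mathrm{Fit}}N=O\Big(A\sqrt{T/\tau}\,\log^{3/2}T+A\tau\log^3T\Big).$$

*(b) If the diameter is at most $D$, where $1\le D\le T/2$, a deterministic local algorithm with unrestricted message size satisfies*

$$\mathrm{Reg}/N=O\big(A\sqrt{DT}\log T\big),\qquad\mathrm{Fit}/N=O\big(AD\log^2T\big).$$

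*(c) A central controller that observes all functions at the end of each slot can guarantee the bounds in (b) with $D=1$.*

*Proof.* See Appendix A. ∎

The algorithms are deterministic, so these bounds also hold against an adaptive adversary. The algorithm in (a) needs to know $T$, $d$ and $G$, but not $N$.

With $\tau=1$, part (a) reduces the fit $O(T^{3/4})$ of [1] to $\tilde O(\sqrt T)$, at the cost of logarithmic factors in the regret. With $\tau=T^{1/3}$, the regret is $\tilde O(T^{2/3})$ and the fit is $\tilde O(T^{1/3})$.

## IV. Performance Limits

The two terms of the fit in Theorem 1(a) have different origins. The first is the disagreement that remains after a short negotiation. The second is the time spent on an outdated allocation after a constraint changes. Neither can be avoided.

### A. Trading Regret for Fit

**Theorem 2.** *For each integer $1\le\ell\le T$, there is a path of $4\ell+1$ nodes, with $d=G=2$, on which every local algorithm achieving $(R,F)$ satisfies*

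$$R+\ell F\ge\frac{\sqrt{\ell T}}{25}. \tag{7}$$

*The costs are linear and nonnegative, and the constraints are fixed flow conservation constraints known in advance. In particular, if $\sqrt T\le R\le T/50$, the choice $\ell=\lceil2500R^2/T\rceil$ gives $F\ge T/(2501R)$.*

*Proof.* See Appendix B. ∎

### B. A Floor on the Fit

**Theorem 3.** *Let $\ell\ge2$ be a power of two with $\ell^3\le T$. There is a network with $O(\ell^3\log\ell)$ nodes, maximum degree $4$, diameter at most $8\ell$, $d=4$ and $G=7$, with the following property. For every local algorithm, some sequence satisfying Assumption 1 gives*

$$\frac{\mathbb E\,\mathrm{Fit}}N=\Omega\Big(\frac{\ell}{\log^{3/2}\ell}\Big).$$

*The costs are zero, the constraints are linear, and the constraints of each node change at most once.*

*Proof.* See Appendix C. ∎

The construction has $\ell^2$ parallel chains of length $2\ell$. On the first half of the chains sit $\ell$ copies of a butterfly network, each of which computes the Hadamard transform of the chain values. A new demand prescribes the sign of one Hadamard coefficient in all copies.

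Ignoring the demand causes a violation of order $\ell$, up to logarithms. Meeting it requires moving the $\ell^2$ chains by about $1/\ell$ each. This causes a violation of the same order until the far ends learn of the demand, $\ell$ slots later. There are $\ell^2$ such demands, so the total fit is about $\ell^4$, on about $\ell^3$ nodes and within $\ell^3$ slots.

The proof is unchanged if the zero costs are replaced by any fixed costs. In particular, strong convexity cannot remove the floor.

### C. The Optimal Trade-off

**Theorem 4.** *Fix $d\ge4$ and $G\ge7$. There are constants $c,C>0$ such that the following holds for all large $T$, with $R_0=C\sqrt T\log^{3/2}T$.*

*(a) For every $R\ge R_0$,*

$$c\Big(\frac TR+\frac{T^{1/3}}{\log^{3/2}T}\Big)\le F^*(T,R)\le C\Big(\frac TR+T^{1/3}\Big)\log^3T .$$

*(b) For $16\le D\le T/2$,*

$$F^*(T,R,D)=\begin{cases}\tilde\Theta\big(T/R+\min\{D,T^{1/3}\}\big),&R_0\le R\le\sqrt{DT}/101,\\[2pt]\tilde\Theta\big(\min\{D,T^{1/3}\}\big),&R\ge\sqrt D\,R_0 .\end{cases}$$

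*Proof.* See Appendix D. ∎

Regret of order $\sqrt T$ is unavoidable even for one node without constraints [23]. Part (a) therefore covers the whole range of attainable regrets, apart from a logarithmic factor at its lower end.

Part (b) exhibits a jump. If $D$ is polynomially smaller than $T^{1/3}$, the optimal fit falls from about $\sqrt{T/D}$ to about $D$ as the regret crosses $\sqrt{DT}$.

## V. Conclusions

For adversarial convex constraints of bounded locality, one-hop communication has a polynomial price on large networks. A central controller combines regret $\tilde O(\sqrt T)$ with polylogarithmic fit per node. The optimal fit of local algorithms at regret $R\ge R_0$ is $\tilde\Theta(T/R+T^{1/3})$.

Some questions remain. Theorem 2 uses only flow conservation, so the trade-off is also settled for the flow networks of [1], with bounded locality and arbitrary depth, when $R_0\le R\le T^{2/3}$. Theorem 3 uses more general linear constraints, and we do not know whether pure flow networks have a polynomial floor. We have not treated dynamic regret or optimized the dependence on $d$. Finally, Algorithm 1 assumes real-valued messages and exact integration in dimension at most $d$; we have not analyzed a finite-precision implementation.

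## Appendix A. Proof of Theorem 1

Take $G=1$ and put $L_T=\log(6T)$, so that $Q=3dL_T$. Let $\mathbf x^*\in\mathcal X$ attain the minimum in Definition 1, and write $\mathbf x_n^*=\mathbf x^*_{I_n}$. We record three facts.

- Since $h_n^t(\mathbf x_n^*)=0$, we have $0\le h_n^t\le1$ on the cube.
- The set $Z_n=(1-T^{-3})\mathbf x_n^*+T^{-3}[0,1]^{I_n}$ lies within $\ell_\infty$-distance $T^{-3}$ of $\mathbf x_n^*$. It is therefore contained in every $U_n^k$. Its volume is at least $T^{-3d}$, so (3) is well defined.
- The weights never decrease, and $w_n^k\ge a_n^k\ge\omega\ge B\ge1$.

### A. The Price Update

**Lemma 1.** *The function $\Phi^k$ is concave, and its gradient is $\frac12$-Lipschitz in the coordinates $\zeta_e=\lambda_e/\sqrt{b_e^k}$.*

*Proof.* We omit the index $k$. For any direction $\mathbf v$,

$$-\mathbf v^\top\nabla^2\Phi\,\mathbf v=\sum_n\frac{\mathrm{Var}_{q_n}\langle\boldsymbol\theta_n(\mathbf v),\mathbf u\rangle}{w_n}\overset{(a)}\le\sum_n\frac{\big(\sum_{e\sim n}|v_e|\big)^2}{4w_n}\overset{(b)}\le\frac14\sum_n\sum_{e\sim n}\frac{v_e^2}{b_e}=\frac12\sum_e\frac{v_e^2}{b_e},$$

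where:

- (a) holds because the random variable takes values in an interval of length $\|\boldsymbol\theta_n(\mathbf v)\|_1\le\sum_{e\sim n}|v_e|$;
- (b) uses Cauchy–Schwarz and $\sum_{e\sim n}b_e\le w_n$.

The variances are nonnegative, which gives concavity. ∎

**Lemma 2.** *The output of (5) satisfies (P1) and (P2). So does the exact maximizer of*

$$\Phi^k(\boldsymbol\lambda)-\frac1{2\tau^2}\sum_e\frac{(\lambda_e-\lambda_e^{k-1})^2}{b_e^k}. \tag{8}$$

*Proof.* The exact maximizer satisfies $\lambda_e^k-\lambda_e^{k-1}=\tau^2b_e^k\delta_e^k$. This gives (P2). By concavity, the increase of $\Phi^k$ is at least $\sum_e\delta_e^k(\lambda_e^k-\lambda_e^{k-1})$, which gives (P1).

For (5), let $\varphi$ be the negative of (8), written in the coordinates $\boldsymbol\zeta$. By Lemma 1, $\varphi$ is $\tau^{-2}$-strongly convex and $(\kappa/\tau^2)$-smooth. Iteration (5) is Nesterov's constant-momentum method for $\varphi$, started at the point $\boldsymbol\zeta^0$ that represents $\boldsymbol\lambda^{k-1}$.

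For a $\mu$-strongly convex and $\kappa\mu$-smooth function with minimizer $\boldsymbol\zeta^*$, this method satisfies [24, Sec. 2.2.1]

$$\varphi(\boldsymbol\zeta^s)-\varphi(\boldsymbol\zeta^*)\le(1-\kappa^{-1/2})^s\Big(\varphi(\boldsymbol\zeta^0)-\varphi(\boldsymbol\zeta^*)+\frac\mu2\|\boldsymbol\zeta^0-\boldsymbol\zeta^*\|^2\Big).$$

Put $\Gamma=\varphi(\boldsymbol\zeta^0)-\varphi(\boldsymbol\zeta^*)$ and $\rho=2/(\tau^2+4)$. The last bracket is at most $2\Gamma$, so our choice of $s$ gives $\varphi(\boldsymbol\zeta^s)-\varphi(\boldsymbol\zeta^*)\le\rho\Gamma$. With $\boldsymbol\Delta=\boldsymbol\zeta^s-\boldsymbol\zeta^0$, it follows that

$$\Phi^k(\boldsymbol\lambda^k)-\Phi^k(\boldsymbol\lambda^{k-1})\ge(1-\rho)\Gamma+\frac{\|\boldsymbol\Delta\|^2}{2\tau^2}. \tag{9}$$

Smoothness gives $\|\nabla\varphi(\boldsymbol\zeta^s)\|^2\le2\kappa\rho\Gamma/\tau^2$. Therefore

$$\frac{\tau^2}4\sum_eb_e^k(\delta_e^k)^2=\frac{\tau^2}4\Big\|\frac{\boldsymbol\Delta}{\tau^2}-\nabla\varphi(\boldsymbol\zeta^s)\Big\|^2\le\frac{\|\boldsymbol\Delta\|^2}{2\tau^2}+\kappa\rho\Gamma .$$

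Since $\kappa\rho=1-\rho$, comparison with (9) proves (P1).

For (P2), put $r=1-\kappa^{-1/2}$. Eliminating $\mathbf v^j$ from (5) gives

$$z_e^{j+1}=2rz_e^j-r^2z_e^{j-1}+\frac{\tau^2}\kappa\,\varepsilon_j,\qquad|\varepsilon_j|\le1 .$$

The characteristic polynomial has the double root $r$. Hence $|z_e^s|\le(\tau^2/\kappa)\sum_{j\ge0}(j+1)r^j=\tau^2$. ∎

### B. The Potential Inequality

From now on we use only (P1) and (P2), for arbitrary $\tau\in[1,T]$ and $B\le T/2$. Let $\hat f_n^k$ be the sum of the costs of node $n$ in round $k$, and write $\mathbf m_n^k=\mathbf m_n^k(\boldsymbol\lambda^k)$.

**Lemma 3.** *For every node and round,*

$$\Phi_n^{k+1}(\boldsymbol\lambda^k)-\Phi_n^k(\boldsymbol\lambda^k)\ge\hat f_n^k(\mathbf m_n^k)+\frac{a_n^kp_n^k}3-\frac{B^2}\omega .$$

*Proof.* First update the cost and the set, keeping the temperature at $w=w_n^k$. Expectations are under $q_n^k(\boldsymbol\lambda^k)$. The variable $Y=(\mathbb E\hat f_n^k-\hat f_n^k)/w$ has mean zero and satisfies $|Y|\le B/w\le1$. The change in (3) equals

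$$\mathbb E\hat f_n^k-w\log\mathbb E\big[\mathbf 1_{U_n^{k+1}}e^Y\big]\overset{(a)}\ge\hat f_n^k(\mathbf m_n^k)-w\log\Big(1+\frac{B^2}{w^2}-\frac{p_n^k}3\Big)\overset{(b)}\ge\hat f_n^k(\mathbf m_n^k)+\frac{a_n^kp_n^k}3-\frac{B^2}\omega,$$

where:

- (a) uses Jensen's inequality and $\frac13\le e^Y\le1+Y+Y^2$;
- (b) uses $\log(1+y)\le y$ and $w\ge a_n^k\ge\omega$.

Next raise the temperature to $w_n^{k+1}$. For a fixed function $\psi$ and set $U$,

$$-w\log\int_Ue^{-\psi/w}=-\log\big\|\mathbf 1_Ue^{-\psi}\big\|_{L^{1/w}} .$$

The unit cube is a probability space, so the power mean on the right does not increase with $w$. Raising the temperature therefore cannot decrease (3). ∎

Define

$$W^k=\sum_nw_n^k=\sum_na_n^k+2\sum_eb_e^k,\qquad\mathcal R=\sum_{k,n}\big(\hat f_n^k(\mathbf m_n^k)-\hat f_n^k(\mathbf x_n^*)\big).$$

**Lemma 4.** *We have $\mathcal R\le5QN\omega$ and $W^{K+1}\le6NT$.*

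*Proof.* By (6),

$$\frac{a_n^kp_n^k}3=2Q\,(a_n^{k+1}-a_n^k),\qquad\frac{\tau^2}4b_e^k(\delta_e^k)^2=4Q\,(b_e^{k+1}-b_e^k).$$

Sum (P1) and Lemma 3 over all rounds and nodes. Since $\Phi^1(\mathbf 0)=0$ and $KB^2/\omega\le\omega$,

$$\Phi^{K+1}(\boldsymbol\lambda^K)\ge\sum_{k,n}\hat f_n^k(\mathbf m_n^k)+2Q\,(W^{K+1}-W^1)-N\omega. \tag{10}$$

For an upper bound, (P2) and (1) give

$$\|\boldsymbol\theta_n(\boldsymbol\lambda^K)\|_1\le K\tau^2w_n^{K+1}\le T^3w_n^{K+1}.$$

On $Z_n$, the function $\bar f_n^{K+1}+\langle\boldsymbol\theta_n(\boldsymbol\lambda^K),\cdot\rangle$ therefore exceeds its value at $\mathbf x_n^*$ by at most $T^{-2}+w_n^{K+1}\le2w_n^{K+1}$. Restricting the integral in (3) to $Z_n$ yields

$$\Phi_n^{K+1}(\boldsymbol\lambda^K)\le\bar f_n^{K+1}(\mathbf x_n^*)+\langle\boldsymbol\theta_n(\boldsymbol\lambda^K),\mathbf x_n^*\rangle+(2+3d\log T)\,w_n^{K+1}.$$

By (2), the price terms sum to zero over the nodes. Also $2+3d\log T\le Q$ and $W^1\le2N\omega$. Combining with (10),

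$$\mathcal R+QW^{K+1}\le2QW^1+N\omega\le5QN\omega .$$

This proves the first claim. The second follows from $\mathcal R\ge-NT$ and $\omega\le T$. ∎

### C. Removed Mass and Disagreement

We use $y\le2\log(1+y)$ for $0\le y\le1$. By (6), concavity of the logarithm and Lemma 4,

$$\sum_{k,n}p_n^k\le12Q\sum_n\log\frac{a_n^{K+1}}\omega\le12QNL_T=36dNL_T^2. \tag{11}$$

Next put $y_e^k=\tau^2(\delta_e^k)^2/(16Q)$. There are at most $Nd/2$ couplings, and $\sum_eb_e^{K+1}\le3NT$ by Lemma 4. The tangent inequality $\log z\le L_T-1+z/(6T)$ gives

$$\sum_{k,e}\log(1+y_e^k)=\sum_e\log\frac{d\,b_e^{K+1}}\omega\le\frac{Nd}2(L_T-1)+\frac{Nd}2=\frac{NdL_T}2 .$$

Consequently, at most $NdL_T$ pairs $(k,e)$ have $y_e^k>1$, and each of them has $|\delta_e^k|\le1$. The remaining pairs number at most $KNd/2$, and their values $y_e^k$ sum to at most $NdL_T$. Applying Cauchy–Schwarz to these pairs,

$$\sum_{k,e}|\delta_e^k|\le NdL_T+\frac{4\sqrt Q}\tau\sqrt{\frac{KNd}2\cdot NdL_T}\le NdL_T+\frac{5Nd^{3/2}L_T\sqrt K}\tau. \tag{12}$$

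### D. Regret and Fit

Let $\mathbf x$ be the action played in round $k$. Each variable is set to its owner's mean, so

$$\sum_n\|\mathbf x_{I_n}-\mathbf m_n^k\|_\infty\le\sum_e|\delta_e^k|. \tag{13}$$

In every slot $t$ of that round, $h_n^t$ is at most $1/T$ on $U_n^{k+1}$ and at most $1$ elsewhere. Jensen's inequality gives

$$h_n^t(\mathbf m_n^k)\le\frac1T+p_n^k. \tag{14}$$

By (13) and the Lipschitz property, one instance contributes at most $\mathcal R+B\sum_{k,e}|\delta_e^k|$ to the regret. By (13) and (14), it contributes at most $B\sum_{k,n}p_n^k+B\sum_{k,e}|\delta_e^k|$ to the fit, apart from the terms $1/T$. Those terms total $N$ over both instances.

Add the two instances, and use Lemma 4, (11), (12) and $B\sqrt K\le\sqrt{BT}$:

$$\frac{\mathrm{Reg}}N\le42\,d^{3/2}L_T\sqrt{BT},\qquad\frac{\mathrm{Fit}}N\le75\,dL_T^2B+10\,d^{3/2}L_T\frac{\sqrt{BT}}\tau. \tag{15}$$

For part (a), Lemma 2 applies with $B=s+1=O(\tau\log T)$, which is at most $T/2$ for large $T$. Substitution in (15) gives the claim.

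For part (b), take $B=D$ and $\tau=T$. In the block preceding a round, the nodes flood their states through the network. Every node then computes the exact maximizer of (8) and all the disagreements. Lemma 2 and (15) give the claim.

For part (c), the controller computes the same maximizer with $B=1$ and $\tau=T$. Restoring the factor $G$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

A device with unit demand sits at the center of the path. Each branch $\sigma\in\{-1,+1\}$ has $2\ell$ forwarding nodes, the last of which forwards to the cloud. The device sends $z_{\sigma,0}$ into branch $\sigma$, and node $j$ of that branch forwards $z_{\sigma,j}$. All variables lie in $[0,1]$, and the constraints are

$$1-z_{-1,0}-z_{+1,0}\le0,\qquad z_{\sigma,j-1}-z_{\sigma,j}\le0\quad(1\le j\le2\ell).$$

Divide time into blocks of $\ell$ slots, the last possibly shorter. Draw an independent uniform sign for each block, and let $\xi^t$ be the sign of the block containing $t$. For $\ell<j\le2\ell$, node $j$ of branch $\sigma$ has cost $c_\sigma^tz_{\sigma,j}$, where $c_\sigma^t=(1+\sigma\xi^t)/2$. All other costs are zero.

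In slot $t$, let $v_0^t$ be the violation of the device, $v_\sigma^t$ the total violation on branch $\sigma$, and $v^t$ the sum of these three. Then $z^t_{\sigma,j}\ge z^t_{\sigma,0}-v_\sigma^t$, so the cost in that slot is at least

$$\ell\Big(\sum_\sigma c_\sigma^tz_{\sigma,0}^t-v_{-1}^t-v_{+1}^t\Big).$$

By (L), the action of the device in slot $t$ is independent of $\xi^t$. Moreover, $\sum_\sigma z_{\sigma,0}^t\ge1-v_0^t$. The expected cost of the slot is therefore at least $\ell(\frac12-\mathbb Ev^t)$.

Put $S=\sum_t\xi^t$. Sending all demand through the better branch is feasible and costs $\ell(T-|S|)/2$. Hence

$$\mathbb E\,\mathrm{Reg}+\ell\,\mathbb E\,\mathrm{Fit}\ge\frac\ell2\,\mathbb E|S| .$$

We have $\mathbb ES^2\ge\ell^2\lfloor T/\ell\rfloor\ge\ell T/2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{\ell T/6}.$$

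Dividing by $N\le5\ell$ proves (7).

Finally, for $\sqrt T\le R\le T/50$, the stated choice of $\ell$ satisfies $\ell\le T$, $R\le\sqrt{\ell T}/50$ and $\ell\le2501R^2/T$. Thus $F\ge\sqrt{T/\ell}\,/50\ge T/(2501R)$. ∎

## Appendix C. Proof of Theorem 3

### A. The Network

Write $\ell=2^r$, $m=\ell^2$ and $J=2r$, so that $m=2^J$. The orthogonal Walsh–Hadamard matrix of order $m$ has entries $\pm1/\ell$ and factors as

$$\mathbf H=\mathbf H_J\cdots\mathbf H_1,\qquad\mathbf H_\nu=\mathbf I_{2^{\nu-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\mathbf I_{2^{J-\nu}} .$$

Each $\mathbf H_\nu$ is orthogonal and has two nonzero entries in every row and column.

Every node owns one variable in $[-1,1]$; an affine change of variables maps this interval to $[0,1]$. There are two kinds of nodes.

- *Chains.* There are vectors $\mathbf y_1,\dots,\mathbf y_{2\ell}\in[-1,1]^m$. For $c\ge2$, the owner of $y_{c,i}$ has the constraint $y_{c,i}=y_{c-1,i}$.
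- *Butterflies.* For each $c\le\ell$, there are vectors $\mathbf u_{c,1},\dots,\mathbf u_{c,J}\in[-1,1]^m$, and we write $\mathbf u_{c,0}=\mathbf y_c$. The owner of $u_{c,\nu,i}$ has the constraint $u_{c,\nu,i}=(\mathbf H_\nu\mathbf u_{c,\nu-1})_i$.

An equality is a pair of inequalities, so its violation is the absolute value of its residual. We join each node to the owners of the other variables in its constraint. The graph has

$$N=2\ell m+\ell mJ=2(r+1)\ell^3$$

nodes, maximum degree $4$ and locality $4$.

Every node is within $J+2\ell$ hops of an owner of $\mathbf y_1$, and any two such owners are within $2J$ hops of each other. The diameter is thus at most $4\ell+4J\le8\ell$. The owners of $\mathbf y_{2\ell}$ are at distance at least $\ell$ from every butterfly node.

### B. The Demands

Let $\boldsymbol\xi$ be uniform on $\{-1,+1\}^m$, and set

$$\gamma=\big(2\log(8m(J+1))\big)^{-1/2}.$$

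Divide the first $m\ell=\ell^3\le T$ slots into $m$ phases of length $\ell$. From the first slot of phase $j$ onward, the owner of $u_{c,J,j}$ has the additional constraint

$$\gamma-\xi_ju_{c,J,j}\le0,$$

for every $c\le\ell$. After rescaling to $[0,1]$, every violation function has Lipschitz constant at most $2(2+\sqrt2)<7$.

To check feasibility, consider the assignment

$$\mathbf u_{c,\nu}=\gamma\,\mathbf H_{\nu+1}^\top\cdots\mathbf H_J^\top\boldsymbol\xi\quad(0\le\nu\le J),\qquad\mathbf y_1=\dots=\mathbf y_{2\ell}=\gamma\,\mathbf H^\top\boldsymbol\xi .$$

It satisfies all the equalities and all the demands. It involves at most $m(J+1)$ distinct coordinates, each of the form $\gamma\langle\mathbf v,\boldsymbol\xi\rangle$ for a unit vector $\mathbf v$. By Hoeffding's inequality, each exceeds $1$ in absolute value with probability at most $2e^{-1/(2\gamma^2)}=1/(4m(J+1))$.

Let $\mathcal G$ be the event that all these coordinates lie in $[-1,1]$. Then $\Pr(\mathcal G)\ge3/4$, and Assumption 1 holds on $\mathcal G$.

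### C. The Violation in One Slot

Fix a slot of phase $j$ and any joint action. Let $v$ be its total violation, $v_0$ the total violation at chain nodes, and $v_c$ the total violation in butterfly $c$, including its demands. Thus $v=v_0+\sum_{c\le\ell}v_c$.

Write $\boldsymbol\rho_{c,\nu}=\mathbf u_{c,\nu}-\mathbf H_\nu\mathbf u_{c,\nu-1}$. Then

$$\mathbf u_{c,J}=\mathbf H\mathbf y_c+\sum_{\nu=1}^J\mathbf H_J\cdots\mathbf H_{\nu+1}\,\boldsymbol\rho_{c,\nu}.$$

Entries of an orthogonal matrix have absolute value at most $1$. Therefore

$$\gamma-\xi_j(\mathbf H\mathbf y_c)_j\le[\gamma-\xi_ju_{c,J,j}]^++\sum_\nu\|\boldsymbol\rho_{c,\nu}\|_1\le v_c. \tag{16}$$

Since the entries of $\mathbf H$ are $\pm1/\ell$, we also have

$$\big|(\mathbf H\mathbf y_c)_j-(\mathbf H\mathbf y_{2\ell})_j\big|\le\frac{\|\mathbf y_c-\mathbf y_{2\ell}\|_1}\ell\le\frac{v_0}\ell. \tag{17}$$

Combine (16) and (17), and sum over the $\ell$ butterflies:

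$$v\ge\ell\,\big(\gamma-\xi_j(\mathbf H\mathbf y_{2\ell})_j\big). \tag{18}$$

### D. The Fit

Extend the algorithm by arbitrary local rules on any inputs for which it is undefined. By (L), throughout phase $j$ the vector $\mathbf y_{2\ell}$ depends only on $\xi_1,\dots,\xi_{j-1}$ and the randomness of the algorithm. It is therefore independent of $\xi_j$.

In each slot of that phase, the event $\xi_j(\mathbf H\mathbf y_{2\ell})_j\le0$ thus has probability at least $1/2$. Its intersection with $\mathcal G$ has probability at least $1/4$. Since $v\ge0$, inequality (18) gives $\mathbb E[v\,\mathbf 1_{\mathcal G}]\ge\ell\gamma/4$.

Summing over the $\ell^3$ slots,

$$\frac{\mathbb E[\mathrm{Fit}\mid\mathcal G]}N\ge\frac{\ell^4\gamma/4}{2(r+1)\ell^3}=\frac{\ell\gamma}{8(r+1)}=\Omega\Big(\frac\ell{\log^{3/2}\ell}\Big).$$

Some fixed $\boldsymbol\xi$ in $\mathcal G$ attains at least this conditional average. ∎

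## Appendix D. Proof of Theorem 4

*Part (a).* Let $C_1$ be such that the regret per node in Theorem 1(a) is at most $C_1\sqrt{\tau T}\log^{3/2}T$, and take $C\ge C_1$. For $R\ge R_0$, the choice

$$\tau=\min\Big\{T^{1/3},\ \frac{R^2}{C_1^2\,T\log^3T}\Big\}$$

is at least $1$ and gives regret at most $R$ per node. It also satisfies $\sqrt{T/\tau}\le T^{1/3}+C_1(T/R)\log^{3/2}T$. The fit bound of Theorem 1(a) then gives the upper bound, for $C$ large enough.

Theorem 3, with $\ell$ the largest power of two not exceeding $T^{1/3}$, gives $F^*=\Omega(T^{1/3}/\log^{3/2}T)$. Theorem 2 gives $F^*=\Omega(T/R)$ for $R\le T/50$. For larger $R$, the term $T/R$ is bounded and is absorbed by the first bound. The maximum of the two bounds is at least their average, which proves the lower bound.

*Part (b).* Theorem 3, with $\ell$ the largest power of two not exceeding $\min\{D/8,T^{1/3}\}$, gives the lower bound $\tilde\Omega(\min\{D,T^{1/3}\})$ for every $R$. If $R_0\le R\le\sqrt{DT}/101$, the path in Theorem 2 has diameter $4\ell\le4\cdot2501R^2/T\le D$. This gives the lower bound $\Omega(T/R)$.

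For the upper bounds, first suppose that $R_0\le R\le\sqrt{DT}/101$. Part (a) suffices, because $D\le T^{1/3}$ implies $T/R\ge\sqrt{T/D}\ge T^{1/3}$.

Now suppose that $R\ge\sqrt D\,R_0$. If $D\le T^{1/3}$, apply Theorem 1(b), whose regret per node is at most $R$ for $C$ large enough. Otherwise $R\ge T^{2/3}$, and part (a) gives fit $\tilde O(T^{1/3})$. ∎
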